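\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\xbar}{\bar{\mathbf{x}}}
\newcommand{\gbar}{\bar{\mathbf{g}}}
\newcommand{\lam}{\widetilde{\bm{\lambda}}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\trmax}{\tilde{\rho}_{\max}}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for Decentralized Optimization over Unreliable Networks via a Shifted Consensus Error}
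\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Liu, Yau and Wai for the two-timescale compressed primal-dual (TiCoPD) algorithm, which handles smooth non-convex problems over random graphs with compressed and noisy messages. The proof measures the network error by three squares, the first of which is the consensus error shifted by a multiple of the dual error. In these coordinates, two polarization identities give the decrease of the primal and dual errors at once. One drift inequality and two standard estimates then replace the seven lemmas of the original analysis. The argument is self-contained, covers the entire original parameter range, and gives smaller numerical factors under a weaker step size condition.
\end{abstract}

\section{Introduction}
Consider $n$ agents who exchange messages over a network in order to solve
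\begin{equation}\label{eq:problem}
\min_{\mathbf{x}\in\mathbb{R}^d}\ f(\mathbf{x}):=\frac1n\sum_{i=1}^n f_i(\mathbf{x}),
\end{equation}
where the smooth, possibly non-convex function $f_i$ is known only to agent $i$. The basic method for \eqref{eq:problem} alternates local gradient steps with averaging among neighbors \cite{nedic,lian}. Primal-dual methods \cite{yi} add a multiplier that compensates for the differences between the $f_i$, so that these differences need not be bounded.

In an unreliable network, links fail, messages must be compressed, and channels add noise. Compression is treated by CHOCO-SGD \cite{choco}, by the primal-dual method CP-SGD \cite{xie}, and more recently by CED-EF \cite{ced}, all on fixed graphs without channel noise. FSPDA \cite{fspda} is a primal-dual method for random graphs. DIMIX \cite{dimix} tolerates noise but assumes bounded heterogeneity. The TiCoPD algorithm of Liu, Yau and Wai \cite{source,conf} handles all three defects without a heterogeneity bound. Its guarantee, \cite[Theorem IV.5]{source}, is the subject of this paper.

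The only proof of that theorem known to us is the original one. It derives separate recursions for the objective value, the consensus error, the dual error, the inner product of these two errors, and the error of the compressed surrogate. It then combines them using four tuned weights, proves that the combination is bounded below, and checks seventeen inequalities to fix the signs of the resulting coefficients. Potentials with five such components are also used in \cite{conf,xie,wang}.

This paper avoids most of that work with two ingredients. \emph{(A)} We follow the shifted vector $\bz=\bc+\tau\bv$, where $\bc$ is the consensus error and $\bv$ is the dual error. \emph{(B)} We keep intact the disagreement $\by$ of the surrogates, on which the graph Laplacian acts, and return to $\bc$ only in the last line. The leading part of the drift then consists of two inner products. Polarizing them produces $\|\by-\bz\|^2$ twice, with opposite signs, and what is left is the required decrease.

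The dual error and its weighting by the pseudo-inverse of the Laplacian come from \cite{source,fspda,yi}. Once expanded, our potential belongs to the same family of quadratic forms as that of \cite{source}. Squares that mix a position with a velocity or an integral state are classical in Lyapunov analysis, see \cite{kia,su}. What we add is the cancellation just described and the proof built on it. The contributions are as follows.
\begin{itemize}
\item We prove \cite[Theorem IV.5]{source} from one drift inequality and two standard estimates. There is no separate recursion for the consensus error, the dual error or their inner product, and the potential is bounded below by construction.
\item We obtain explicit constants and a weaker step size condition. The condition is linear, instead of quadratic, in the spectral ratio $\rmin/\rmax$, and it does not involve the variance of the random graph.
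\end{itemize}
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\centering
\begin{tabular}{l|ccccc}
\toprule
Proof & Lemmas & Network part of the potential & Constants to choose & Entries in $\alpha_{ub}$ & Uses graph variance\\
\midrule
\cite{source} & 7 & three squares and an inner product & four weights & 4 & yes\\
This work & 3 & three squares & one shift $\tau$ & 2 & no\\
\bottomrule
\end{tabular}
\vspace{.2cm}
\caption{Two proofs of the convergence theorem for TiCoPD.}\label{tab:compare}
\end{table}

Sections~\ref{sec:problem} and~\ref{sec:algo} recall the model and the algorithm. Section~\ref{sec:analysis} states the theorem and derives it from three lemmas, which are proved in the appendices. Section~\ref{sec:conclusion} concludes.

\emph{Notations.} For a positive semidefinite matrix $\mathbf{M}$, we write $\|\bu\|_{\mathbf{M}}^2:=\langle\bu,\mathbf{M}\bu\rangle$, and $\mathbf{M}^\dagger$ is its Moore-Penrose inverse. The increment of a sequence is $\Delta\bu^t:=\bu^{t+1}-\bu^t$. The symbol $\E_t$ denotes expectation conditional on the iterates up to time $t$.

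\section{Problem Statement}\label{sec:problem}
The agents are the vertices of a connected undirected graph with $n\ge2$ vertices and incidence matrix $\mathbf{A}$. A random diagonal $0$-$1$ matrix $\mathbf{I}(\xi_a)$ marks the active edges. The Laplacian of the active subgraph at iteration $t$, its mean, and the projection onto the disagreement subspace are
\[
\bH_t:=\big(\mathbf{A}^\top\mathbf{I}(\xi_a^{t+1})\mathbf{A}\big)\otimes\mathbf{I}_d,\qquad
\bH:=\E[\bH_t],\qquad
\K:=\big(\mathbf{I}_n-\mathbf{1}\mathbf{1}^\top/n\big)\otimes\mathbf{I}_d .
\]
They satisfy $\K\bH_t=\bH_t\K=\bH_t$. In \cite{source}, $\bH$ is written $\bar{\mathbf{A}}^\top\mathbf{R}\bar{\mathbf{A}}$.

Agent $i$ holds a vector $\mathbf{x}_i\in\mathbb{R}^d$ and can sample a stochastic gradient $\nabla f_i(\mathbf{x}_i;\xi_i)$. We stack the local vectors into $\X\in\mathbb{R}^{nd}$, the stochastic gradients into $\nabla\mathbf{f}(\X;\xi)$, and the exact gradients into $\nabla\mathbf{f}(\X)$.

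\section{The TiCoPD Algorithm}\label{sec:algo}
TiCoPD maintains a primal variable $\X^t$, a dual variable $\lam^t$, and a surrogate $\hat\X^t$ of $\X^t$ that is built from compressed messages. The recursion analyzed in \cite{source} is
\begin{equation}\label{eq:algo}
\begin{aligned}
\X^{t+1}&=\X^t-\alpha\big(\nabla\mathbf{f}(\X^t;\xi^{t+1})+\lam^t+\theta\bH_t\hat\X^t\big),\\
\lam^{t+1}&=\lam^t+\eta\bH_t\hat\X^t,\\
\hat\X^{t+1}&=\hat\X^t+\gamma\,Q(\X^{t+1}-\hat\X^t;\xi_q^{t+1}).
\end{aligned}
\end{equation}
The initial point is deterministic. Each iteration draws fresh samples, and the compressor's sample is independent of the others. The dual variable is by definition the image of an edge multiplier under $\mathbf{A}^\top\otimes\mathbf{I}_d$. Thus its $n$ blocks sum to zero at $t=0$, and by \eqref{eq:algo} at every $t$. The operator $Q$ models both compression and channel noise.

\begin{assumption}\label{as:Q}
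There are $\delta\in(0,1]$, $r>0$ and $\sigma_\xi\ge0$ such that, for each fixed $\bu\in\mathbb{R}^{nd}$, we have $Q(\bu;\xi_q)=\widehat Q(\bu;\bar\xi_q)+\bm{W}$ with
\[
\E\|\bu-\widehat Q(\bu;\bar\xi_q)/r\|^2\le(1-\delta)^2\|\bu\|^2,\qquad
\E[\bm{W}\mid\bar\xi_q]=\mathbf{0},\qquad
\E\|\bm{W}\|^2\le\sigma_\xi^2 .
\]
\end{assumption}
\noindent This is \cite[Assumption III.1]{source}. We have spelled out that the channel noise is centered given the compressed message, which is how the assumption is used in the first display of \cite[Appendix E]{source}.

\section{Convergence Analysis}\label{sec:analysis}
Let $\xbar^t:=\frac1n\sum_i\mathbf{x}_i^t$, so that $\|\X^t\|_\K^2=\sum_i\|\mathbf{x}_i^t-\xbar^t\|^2$. The remaining assumptions are also those of \cite{source}.

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and each $f_i$ is bounded below by $f^\star>-\infty$.
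\end{assumption}

\begin{assumption}\label{as:var}
The samples $\xi_1,\dots,\xi_n$ are independent. For each fixed $\mathbf{x}$, the vector $\nabla f_i(\mathbf{x};\xi_i)$ has mean $\nabla f_i(\mathbf{x})$ and $\E\|\nabla f_i(\mathbf{x};\xi_i)-\nabla f_i(\mathbf{x})\|^2\le\sigma_i^2$. We put $\bar\sigma^2:=\frac1n\sum_i\sigma_i^2$.
\end{assumption}

\begin{assumption}\label{as:graph}
There are positive constants with $\rmin\K\preceq\bH\preceq\rmax\K$ and $\mathbf{A}^\top\mathbf{A}\otimes\mathbf{I}_d\preceq\trmax\K$.
\end{assumption}
\noindent It follows that $\mathbf{0}\preceq\bH_t\preceq\trmax\K$, that $\rmin\le\min\{\rmax,\trmax\}$, and that $\bH^\dagger\bH=\K$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:Q} and \ref{as:smooth}--\ref{as:graph} hold. Fix any $\ta>0$ and $0<\gamma\le1/r$, and put $\kappa:=r\gamma\delta$. Let $\eta=\kappa/(8\trmax)$, $\theta\ge\theta_{lb}$ and $0<\alpha\le\alpha_{ub}$, where
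\begin{equation}\label{eq:steps}
\theta_{lb}=\frac4{\rmin}\max\Big\{\frac{2L^2}{n\ta},\ \frac{2048\trmax}{\kappa\rmin},\ L^2\Big\},\qquad
\alpha_{ub}=\frac{\kappa}{256\,\theta\trmax}\min\Big\{\frac{\rmin}{\rmax},\ \frac1{72n\ta}\Big\}.
\end{equation}
Then the iterates \eqref{eq:algo} satisfy, for every $T\ge1$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\xbar^t)\|^2
&\le\frac{2(F_0-f^\star)}{\alpha T}+2\alpha\omega_\sigma\bar\sigma^2+\frac{2\ta\gamma^2\sigma_\xi^2}{\alpha},\label{eq:grad}\\
\frac1T\sum_{t=0}^{T-1}\E\|\X^t\|_\K^2
&\le\frac{4(F_0-f^\star)}{\alpha\theta\rmin\ta T}+\frac{4\alpha\omega_\sigma\bar\sigma^2}{\theta\rmin\ta}+\frac{4\gamma^2\sigma_\xi^2}{\alpha\theta\rmin},\label{eq:cons}
\end{align}
where
\begin{align}
\omega_\sigma&=\frac L{2n}+\frac{\ta}{\kappa}\Big(10n+\frac{32L^2\trmax}{\rmin}\Big),\label{eq:omega}\\
F_0&=f(\xbar^0)+\ta\Big(2\|\X^0\|_\K^2+\frac{2\alpha}{\eta\rmin}\|\lam^0+\nabla\mathbf{f}(\mathbf{1}\otimes\xbar^0)\|_\K^2+\|\hat\X^0-\X^0\|^2\Big).\label{eq:F0}
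\end{align}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem IV.5]{source}. The values of $\eta$ and $\theta_{lb}$ are the same. The minimum defining $\alpha_{ub}$ in \cite{source} has $(\rmin/\rmax)^2$ in place of $\rmin/\rmax$ and two further entries, so every step size allowed there is allowed here. The factors $(2,2,2)$ in \eqref{eq:grad} replace $(16,16,128\trmax/\rmin)$, and the factors $(4,4,4)$ in \eqref{eq:cons} replace $(4,4,32)$. The graph variance bound \cite[Assumption IV.4]{source} is not used.

The two remaining quantities are specified in \cite{source} as
\[
\omega_\sigma=\tfrac L{2n}+\ta\,\mathcal{O}\big(\tfrac n\kappa\big),\qquad
F_0=f(\xbar^0)+\ta\,\mathcal{O}\big(\|\X^0\|_\K^2+\tfrac\alpha\eta\|\lam^0\|_\K^2+\tfrac\alpha\eta\|\nabla\mathbf{f}(\mathbf{1}\otimes\xbar^0)\|_\K^2\big),
\]
with hidden constants that depend on $L$ and the spectral bounds \cite[Lemma IV.12]{source}. Equations \eqref{eq:omega} and \eqref{eq:F0} have this form when $\hat\X^0=\X^0$. For a general $\hat\X^0$, the last term of \eqref{eq:F0} is also present, with a larger weight, in the potential of \cite{source}. It cannot be dropped. Indeed, take $f_i\equiv f^\star=0$, $\X^0=\lam^0=\mathbf{0}$, $\bar\sigma=\sigma_\xi=0$ and $\K\hat\X^0\ne\mathbf{0}$. Without that term the right side of \eqref{eq:cons} would vanish, although $\E[\K\X^1]=-\alpha\theta\bH\hat\X^0\ne\mathbf{0}$.
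\end{remark}

The rates in $T$ reported in \cite{source} follow by substitution, with the problem data fixed and $T$ large.

\paragraph{Noiseless Communication ($\sigma_\xi=0$)}
Take $\gamma=1/r$. If $\bar\sigma=0$, constant parameters make both bounds $\mathcal{O}(1/T)$. If $\bar\sigma>0$, take $\alpha=\sqrt{n/(\bar\sigma^2T)}$ and let $\alpha\theta$ be a small constant. Then $\ta=T^{-1/4}$ and $\ta=1$ are both admissible. The first gives $\mathcal{O}(\bar\sigma/\sqrt{nT})$ in \eqref{eq:grad}, and the second gives $\mathcal{O}(1/T)$ in \eqref{eq:cons}.

\paragraph{Noisy Communication ($\sigma_\xi>0$)}
Take $r\gamma=\ta=T^{-1/3}$, $\theta=\theta_{lb}\asymp T^{1/3}$ and $\alpha=\alpha_{ub}\asymp T^{-2/3}$. Both bounds are then $\mathcal{O}((1+\sigma_\xi^2)T^{-1/3})$.

\subsection{Proof of Theorem~\ref{thm:main}}
Define
\[
\beta:=\theta\rmin,\qquad \tau:=\frac2{\eta\rmin}=\frac{16\trmax}{\kappa\rmin}.
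\]
In this notation, the conditions of the theorem give
\begin{gather}
\kappa\le1,\qquad \kappa\tau\ge16,\qquad \beta\ge512\tau,\qquad \beta\ge4L^2,\label{eq:S1}\\
\alpha\beta\le\alpha\theta\trmax\le\kappa/256,\qquad \alpha\theta\rmax\le1/\tau,\label{eq:S2}\\
8L^2/\beta\le n\ta\le1/(1152\,\alpha\tau\beta).\label{eq:S3}
\end{gather}
In particular, $\beta\ge24$, $L\le\beta$ and $\alpha\le1/2$. The iterates have finite second moments by induction, so all expectations below are finite.

The consensus error, the surrogate error and the dual error are
\[
\bc^t:=\K\X^t,\qquad \be^t:=\hat\X^t-\X^t,\qquad \bv^t:=\alpha\K\big(\lam^t+\nabla\mathbf{f}(\mathbf{1}\otimes\xbar^t)\big).
\]
We also put $\gbar^t:=\frac1n\sum_i\nabla f_i(\mathbf{x}_i^t)$ and $s_t:=\E_t\|\Delta\xbar^t\|^2$. All three lemmas are stated under the hypotheses of the theorem. The first two are standard, compare \cite{lian} and \cite{choco,ef21} respectively.

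\begin{lemma}\label{lem:descent}
We have $s_t\le\alpha^2(\|\gbar^t\|^2+\bar\sigma^2/n)$ and
\[
\E_tf(\xbar^{t+1})\le f(\xbar^t)-\frac\alpha2\|\nabla f(\xbar^t)\|^2-\frac\alpha2\|\gbar^t\|^2+\frac{\alpha L^2}{2n}\|\bc^t\|^2+\frac L2s_t .
\]
\end{lemma}

\begin{lemma}\label{lem:track}
We have $\E_t\|\be^{t+1}\|^2\le(1-\kappa)\|\be^t\|^2+\kappa^{-1}\big(\E_t\|\Delta\bc^t\|^2+ns_t\big)+\gamma^2\sigma_\xi^2$.
\end{lemma}
\noindent The proofs are in Appendices~\ref{app:descent} and~\ref{app:track}. The third lemma controls the whole network error through the sum of squares
\begin{equation}\label{eq:V}
V_t:=\|\bc^t+\tau\bv^t\|^2+\frac1{\alpha\eta}\|\bv^t\|_{\bH^\dagger}^2+\|\be^t\|^2 .
\end{equation}

\begin{lemma}\label{lem:drift}
We have
\[
\E_tV_{t+1}\le V_t-\frac{\alpha\beta}3\|\bc^t\|^2+\Big(\frac1\kappa+2\tau L^2\Big)ns_t+\frac{9\alpha^2n\bar\sigma^2}\kappa+\gamma^2\sigma_\xi^2 .
\]
\end{lemma}
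\noindent The proof is in Appendix~\ref{app:drift}.

Let $\Phi_t:=f(\xbar^t)+\ta V_t\ge f^\star$, and add $\ta$ times Lemma~\ref{lem:drift} to Lemma~\ref{lem:descent}. The coefficient of $s_t$ is
\[
\Lambda:=L/2+n\ta(\kappa^{-1}+2\tau L^2).
\]
By \eqref{eq:S1}, $\Lambda\le\beta+n\ta\tau\beta$, so $\alpha\Lambda\le1/2$ by \eqref{eq:S2} and \eqref{eq:S3}. Hence $\Lambda s_t\le\frac\alpha2\|\gbar^t\|^2+\alpha^2\Lambda\bar\sigma^2/n$, and the terms in $\gbar^t$ cancel. By \eqref{eq:S3}, the coefficient of $\|\bc^t\|^2$ is at most $(\frac1{16}-\frac13)\ta\alpha\beta\le-\frac14\ta\alpha\beta$. Since $\Lambda/n+9\ta n/\kappa\le\omega_\sigma$, we obtain
\[
\E_t\Phi_{t+1}\le\Phi_t-\frac\alpha2\|\nabla f(\xbar^t)\|^2-\frac{\ta\alpha\beta}4\|\bc^t\|^2+\alpha^2\omega_\sigma\bar\sigma^2+\ta\gamma^2\sigma_\xi^2 .
\]
Taking expectations and telescoping gives
\[
\frac1T\sum_{t=0}^{T-1}\E\Big[\frac12\|\nabla f(\xbar^t)\|^2+\frac{\ta\theta\rmin}4\|\X^t\|_\K^2\Big]
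\le\frac{\Phi_0-f^\star}{\alpha T}+\alpha\omega_\sigma\bar\sigma^2+\frac{\ta\gamma^2\sigma_\xi^2}\alpha .
\]
Finally, $\eta^{-1}\bH^\dagger\preceq\frac\tau2\mathbf{I}$ and $4\alpha\tau\le\alpha\beta\le1$ imply $V_0\le2\|\bc^0\|^2+\frac\tau\alpha\|\bv^0\|^2+\|\be^0\|^2$, that is, $\Phi_0\le F_0$. Both \eqref{eq:grad} and \eqref{eq:cons} follow. \hfill$\square$

\section{Conclusion}\label{sec:conclusion}
This paper has reproved the convergence theorem for TiCoPD on its full parameter range, with explicit constants and a weaker step size condition. The simplification comes from shifting the consensus error by the dual error and comparing the result directly with the surrogate. The only properties of the random Laplacians that enter are the spectral bounds on their mean and the inequality $\mathbf{0}\preceq\bH_t\preceq\trmax\K$. The same proof therefore applies to weighted random graphs with these properties.

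\appendices

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
The blocks of $\lam^t$ and of $\bH_t\hat\X^t$ sum to zero, so $\Delta\xbar^t=-\frac\alpha n\sum_i\nabla f_i(\mathbf{x}_i^t;\xi_i^{t+1})$. By Assumption~\ref{as:var}, this vector has conditional mean $-\alpha\gbar^t$ and variance at most $\alpha^2\bar\sigma^2/n$, which gives the bound on $s_t$. By smoothness,
\[
\E_tf(\xbar^{t+1})\le f(\xbar^t)-\alpha\langle\nabla f(\xbar^t),\gbar^t\rangle+\frac L2s_t .
\]
Now use $-2\langle\nabla f(\xbar^t),\gbar^t\rangle=\|\nabla f(\xbar^t)-\gbar^t\|^2-\|\nabla f(\xbar^t)\|^2-\|\gbar^t\|^2$ and $\|\nabla f(\xbar^t)-\gbar^t\|^2\le\frac{L^2}n\|\bc^t\|^2$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
Condition on the past and on $\X^{t+1}$. With $\bu:=\X^{t+1}-\hat\X^t=\Delta\X^t-\be^t$,
\[
\be^{t+1}=-\big[(1-r\gamma)\bu+r\gamma\big(\bu-\widehat Q(\bu;\bar\xi_q^{t+1})/r\big)\big]+\gamma\bm{W}.
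\]
By Minkowski's inequality, the bracket has root mean square at most $(1-r\gamma)\|\bu\|+r\gamma(1-\delta)\|\bu\|=(1-\kappa)\|\bu\|$. Its inner product with $\bm{W}$ has mean zero. The conditional mean of $\|\be^{t+1}\|^2$ is therefore at most $(1-\kappa)^2\|\bu\|^2+\gamma^2\sigma_\xi^2$. By convexity of the square,
\[
(1-\kappa)^2\|\bu\|^2\le\Big((1-\kappa)\|\be^t\|+\kappa\,\frac{\|\Delta\X^t\|}\kappa\Big)^2\le(1-\kappa)\|\be^t\|^2+\frac{\|\Delta\X^t\|^2}\kappa .
\]
Substitute $\|\Delta\X^t\|^2=\|\Delta\bc^t\|^2+n\|\Delta\xbar^t\|^2$ and apply $\E_t$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
We omit the superscript $t$ and set $\by:=\K\hat\X=\bc+\K\be$ and $\bz:=\bc+\tau\bv$. The vectors $\bc,\bv,\by,\bz$ lie in the range of $\K$. By \eqref{eq:algo},
\begin{equation}\label{eq:incr}
\Delta\bc=-\bv-\alpha\theta\bH_t\by-\bp,\qquad \Delta\bv=\alpha\eta\bH_t\by+\alpha\bq,
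\end{equation}
where $\bp:=\alpha\K\big(\nabla\mathbf{f}(\X^t;\xi^{t+1})-\nabla\mathbf{f}(\mathbf{1}\otimes\xbar^t)\big)$ and $\bq:=\K\big(\nabla\mathbf{f}(\mathbf{1}\otimes\xbar^{t+1})-\nabla\mathbf{f}(\mathbf{1}\otimes\xbar^t)\big)$. Assumptions~\ref{as:smooth} and~\ref{as:var}, together with $\bH_t^2\preceq\trmax\bH_t$, give
\begin{equation}\label{eq:moments}
\begin{aligned}
\|\E_t\bp\|^2&\le\alpha^2L^2\|\bc\|^2, &\qquad \E_t\|\bp\|^2&\le\alpha^2L^2\|\bc\|^2+\alpha^2n\bar\sigma^2,\\
\E_t\|\bq\|^2&\le nL^2s_t, &\qquad \E_t\|\bH_t\by\|^2&\le\trmax\|\by\|_\bH^2 .
\end{aligned}
\end{equation}
Expand the first two squares of \eqref{eq:V} using \eqref{eq:incr} and $\bH^\dagger\bH\by=\by$. Their expected increment equals $D+R$, where
\begin{align*}
D&:=2\langle\bv,\by-\bz\rangle-2\alpha\theta\langle\bz,\bH\by\rangle,\\
R&:=2\langle\bz,\E_t[\tau\Delta\bv-\bp]\rangle+\frac2\eta\langle\bv,\bH^\dagger\E_t\bq\rangle+\E_t\|\Delta\bc+\tau\Delta\bv\|^2+\frac1{\alpha\eta}\E_t\|\Delta\bv\|_{\bH^\dagger}^2 .
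\end{align*}

\noindent{\bf Step 1. The Cancellation.}
Since $\tau\bv+(\by-\bz)=\K\be$, polarization gives
\begin{align*}
2\langle\bv,\by-\bz\rangle&=\tau^{-1}\|\K\be\|^2-\tau\|\bv\|^2-\tau^{-1}\|\by-\bz\|^2,\\
-2\alpha\theta\langle\bz,\bH\by\rangle&=-\alpha\theta\|\by\|_\bH^2-\alpha\theta\|\bz\|_\bH^2+\alpha\theta\|\by-\bz\|_\bH^2 .
\end{align*}
The two terms in $\by-\bz$ have a nonpositive sum, because $\alpha\theta\rmax\le1/\tau$. As $1/\tau\le\kappa/4$, we get
\begin{equation}\label{eq:D}
D\le\frac\kappa4\|\be\|^2-\tau\|\bv\|^2-\alpha\theta\|\by\|_\bH^2-\alpha\beta\|\bz\|^2 .
\end{equation}

\noindent{\bf Step 2. The Remainder.}
By Young's inequality, \eqref{eq:moments} and $\eta^{-1}\bH^\dagger\preceq\frac\tau2\mathbf{I}$, the four terms of $R$ are at most, in order,
\begin{gather*}
\alpha\beta\|\bz\|^2+\frac{2\tau^2}{\alpha\beta}\E_t\|\Delta\bv\|^2+\frac{2\alpha L^2}\beta\|\bc\|^2,\qquad
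\frac\tau4\|\bv\|^2+\tau nL^2s_t,\\
2\E_t\|\Delta\bc\|^2+2\tau^2\E_t\|\Delta\bv\|^2,\qquad
\frac\tau{2\alpha}\E_t\|\Delta\bv\|^2 .
\end{gather*}
Here $2L^2/\beta\le1/2$. The coefficients of $\E_t\|\Delta\bv\|^2$ sum to at most $\tau/\alpha$, because $\alpha\beta\le1$ and $\beta\ge8\tau$. Adding \eqref{eq:D} and Lemma~\ref{lem:track}, we obtain
\begin{equation}\label{eq:mid}
\begin{aligned}
\E_tV_{t+1}-V_t\le{}&-\alpha\theta\|\by\|_\bH^2-\frac{3\kappa}4\|\be\|^2-\frac{3\tau}4\|\bv\|^2+\frac\alpha2\|\bc\|^2\\
&+\frac3\kappa\E_t\|\Delta\bc\|^2+\frac\tau\alpha\E_t\|\Delta\bv\|^2+\Big(\frac1\kappa+\tau L^2\Big)ns_t+\gamma^2\sigma_\xi^2 .
\end{aligned}
\end{equation}

\noindent{\bf Step 3. The Increments.}
By \eqref{eq:incr} and \eqref{eq:moments},
\begin{align*}
\frac3\kappa\E_t\|\Delta\bc\|^2
&\le\frac9\kappa\Big(\|\bv\|^2+\alpha^2\theta^2\trmax\|\by\|_\bH^2+\alpha^2L^2\|\bc\|^2+\alpha^2n\bar\sigma^2\Big)\\
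&\le\frac{3\tau}4\|\bv\|^2+\frac{\alpha\theta}8\|\by\|_\bH^2+\frac\alpha2\|\bc\|^2+\frac{9\alpha^2n\bar\sigma^2}\kappa,\\
\frac\tau\alpha\E_t\|\Delta\bv\|^2
&\le2\alpha\tau\big(\eta^2\trmax\|\by\|_\bH^2+nL^2s_t\big)\le\frac{\alpha\theta}8\|\by\|_\bH^2+\tau nL^2s_t .
\end{align*}
The first estimate uses $\kappa\tau\ge16$ and $\alpha L^2\le\alpha\beta\le\alpha\theta\trmax\le\kappa/256$. The second uses $2\tau\eta^2\trmax=\kappa\theta/(2\beta)\le\theta/8$ and $\alpha\le1/2$. Inserting both into \eqref{eq:mid} gives
\[
\E_tV_{t+1}-V_t\le-\frac34\big(\alpha\theta\|\by\|_\bH^2+\kappa\|\be\|^2\big)+\alpha\|\bc\|^2+\Big(\frac1\kappa+2\tau L^2\Big)ns_t+\frac{9\alpha^2n\bar\sigma^2}\kappa+\gamma^2\sigma_\xi^2 .
\]
Finally, $\bc=\by-\K\be$ and $\alpha\beta\le\kappa$ imply $\alpha\beta\|\bc\|^2\le2(\alpha\theta\|\by\|_\bH^2+\kappa\|\be\|^2)$. Since $\beta\ge24$, the first two terms on the right sum to at most $(-\frac38\beta+1)\alpha\|\bc\|^2\le-\frac13\alpha\beta\|\bc\|^2$. \hfill$\square$

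\end{document}
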